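\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,booktabs}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{asm}{Assumption}
\newtheorem{prob}{Problem}

\def\Real{\mathbb{R}}
\def\one{\mathbf{1}}
\def\tr{\mathrm{tr}}
\def\diag{\mathrm{diag}}
\def\error{\mathrm{error}}
\def\score{\mathrm{score}}
\def\diam{\mathrm{diam}}
\def\SC{\mathcal{S}}
\def\TC{\mathcal{T}}
\def\UC{\mathcal{U}}
\def\MC{\mathcal{M}}

\title{Hottopixx-Type Methods for $k$-Means Clustering Under the Spectral Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Clustering under the spectral norm asks for a partition of the columns of a matrix into $r$ clusters that minimizes the spectral norm of the deviations from the cluster means.
Let $\epsilon$ be the minimum.
Algorithms for $k$-means attain error $O(\sqrt r\,\epsilon)$.
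For matrices with $r$ orthonormal rows, which arise in spectral graph partitioning, Sinop (SODA 2016) attained $O(\sqrt\epsilon)$.
We ask whether error $O(\epsilon)$ is attainable in polynomial time, and give three answers.
For orthonormal rows, it is attainable with exactly $r$ clusters.
For arbitrary matrices, it is attainable with $(1+\gamma)r$ clusters for every fixed $\gamma>0$.
For arbitrary matrices and $r$ clusters, it is not attainable unless $\mathrm{P}=\mathrm{NP}$.
The algorithms build on Mizutani's refinement of the Hottopixx method for nonnegative matrix factorization.
They need no separation between clusters, no bound on cluster sizes and no estimate of $\epsilon$.
\end{abstract}

\section{Introduction}

Let $A\in\Real^{d\times n}$ hold $n$ data points as its columns.
Divide the points into $r$ clusters, and let $C$ be the matrix in which each point is replaced by the mean of its cluster.
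The $k$-means problem minimizes the Frobenius norm of $A-C$, which adds up the variance within clusters over all directions.
This paper minimizes the spectral norm of $A-C$, which measures that variance in the worst direction.

Kumar and Kannan \cite{KK} and Awasthi and Sheffet \cite{AS} use this spectral norm as the noise level in their deterministic theory of clustering.
Sinop \cite{Sin} studied its minimization when $A$ has $r$ orthonormal rows.
In that case the task is to round a subspace, such as an eigenspace of a graph Laplacian, to the nearest subspace spanned by the indicator vectors of a partition.

The known guarantees fall short of a constant factor.
Passing through $k$-means loses a factor of order $\sqrt r$.
Sinop's algorithm has no dependence on $r$, but its error is of the order of the square root of the optimum.
To our knowledge, the existence of a constant-factor approximation has remained open, both for orthonormal rows and in general.
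We settle both cases.

Our starting point is Mizutani's refinement \cite{Miz} of Hottopixx \cite{Bit,Gil}, a method for separable nonnegative matrix factorization.
He fixes the trace of a matrix $X$ at $r$ and minimizes the residual of the representation $A\approx AX$.
He then treats the diagonal of $X$ as a list of scores, and repeatedly selects the narrowest cluster whose score exceeds a quota.
The noise level appears only in the analysis.
This suits clustering, because $C=AX$ for an averaging matrix $X$ whose trace is the number of clusters and in which every cluster has score one.

Section~\ref{sec:prob} formulates the problem, and Section~\ref{sec:main} states the results and relates them to earlier work.
Section~\ref{sec:gen} applies the optimization model to general matrices.
Section~\ref{sec:orth} applies the selection rule to matrices with orthonormal rows.
Section~\ref{sec:hard} proves hardness.

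\subsection{Notation and Symbols}
Let $N=\{1,\ldots,n\}$.
The columns of $A$ are $a_1,\ldots,a_n$, and similarly for other matrices.
We write $X(S,S)$ for a principal submatrix, $\one_S$ for the indicator vector of $S$, and $\triangle$ for symmetric difference.
The symbol $\|\cdot\|$ stands for the Euclidean norm of a vector and the spectral norm of a matrix, $\|\cdot\|_F$ for the Frobenius norm, and $\preceq$ for the positive semidefinite order.
The set $\MC$ consists of the positive semidefinite matrices of trace one, with size given by the context.
For $M\in\MC$, let $|v|_M=(v^\top Mv)^{1/2}$.

\section{Problem and Preliminaries}\label{sec:prob}

A \emph{cluster} is a nonempty subset of $N$.
For a family $\SC$ of disjoint clusters, let
\[
 \Pi_\SC=\sum_{S\in\SC}\frac{\one_S\one_S^\top}{|S|}.
\]
This is an orthogonal projector of rank $|\SC|$.
If $\SC$ is a partition of $N$, then $A\Pi_\SC$ is the matrix of cluster means, and we set $\error(\SC)=\|A-A\Pi_\SC\|$.

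\begin{prob}\label{prob}
Given $A\in\Real^{d\times n}$ and a positive integer $r\le n$, find a partition of $N$ into at most $r$ clusters with the least error.
\end{prob}

We denote the least error by $\epsilon$.
Splitting a cluster cannot increase the error, so some optimal partition has exactly $r$ clusters.

We use three standard facts.
First, if the columns of a matrix $C$ are constant on each cluster of a partition $\SC$, then $C(I-\Pi_\SC)=0$. Hence
\begin{equation}\label{eq:center}
 \error(\SC)\le\|A-C\|.
\end{equation}
Second, orthogonal projectors $\Pi,\Pi'$ of equal rank satisfy \cite[Section 2.5]{GV}
\begin{equation}\label{eq:proj}
 \|\Pi-\Pi'\|=\|(I-\Pi)\Pi'\|.
\end{equation}
Third, if $Z$ is symmetric and entrywise nonnegative, and $D$ is the diagonal matrix of its row sums, then
\begin{equation}\label{eq:lap}
 g^\top(D-Z)g=\frac12\sum_{i,j}Z(i,j)\,(g(i)-g(j))^2\quad\text{for all }g.
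\end{equation}
In particular, $Z\preceq D$.

In statements about polynomial time, we follow the usual convention of treating eigendecompositions and solutions of semidefinite programs as exact.

\section{Main Results}\label{sec:main}

The first result holds for every matrix and allows some extra clusters.

\begin{thm}\label{thm:gen}
Let $A\in\Real^{d\times n}$, and let $s$ be an integer with $1\le s\le r$.
Algorithm~\ref{alg:gen} computes, in deterministic polynomial time, a partition $\SC$ with at most $r+2s$ clusters such that
\[
 \error(\SC)\le 310\,(r/s)^{3/2}\,\epsilon .
\]
\end{thm}

For orthonormal rows, no extra clusters are needed, and each cluster is recovered individually.

\begin{thm}\label{thm:orth}
Let $A\in\Real^{r\times n}$ satisfy $AA^\top=I$.
Algorithm~\ref{alg:orth} computes, in deterministic polynomial time, a partition $\UC=\{U_1,\ldots,U_r\}$ with the following property.
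If a partition $\TC=\{T_1,\ldots,T_r\}$ satisfies $\error(\TC)\le\eta\le 1/13600$, then, after renumbering its clusters,
\[
 |U_j\triangle T_j|\le128\,\eta^2\,|T_j|\ \text{ for every }j,
 \qquad\text{and}\qquad \error(\UC)\le17\eta .
\]
In particular, $\error(\UC)\le13600\,\epsilon$ for every such $A$.
\end{thm}

The third result shows that the extra clusters in Theorem~\ref{thm:gen} cannot be dispensed with.

\begin{thm}\label{thm:hard}
Unless $\mathrm{P}=\mathrm{NP}$, there is no constant $c$ for which a polynomial-time algorithm finds, for every $(A,r)$, a partition with at most $r$ clusters and error at most $c\epsilon$.
\end{thm}

We now compare these results with earlier ones; Table~\ref{tab} gives a summary.
The usual approach, taken in \cite{KK,AS}, replaces $A$ by its best rank-$r$ approximation $A_r$ and runs a constant-factor algorithm for $k$-means.
For an optimal partition $\TC$, we have $\|A-A_r\|\le\epsilon$ and $\|A_r(I-\Pi_\TC)\|_F\le\sqrt r\,\epsilon$, so the output has error $O(\sqrt r\,\epsilon)$.
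We know of no better earlier bound for general matrices, even with $O(r)$ clusters.
For $0<\gamma\le1$, Theorem~\ref{thm:gen} with $s=\lfloor\gamma r/2\rfloor$ gives error $O(\gamma^{-3/2}\epsilon)$ with at most $(1+\gamma)r$ clusters.
If this $s$ is zero, then $r<2/\gamma$ and the usual approach already gives that bound.

\begin{table}[h]
\centering
\caption{Guarantees for Problem~\ref{prob} in polynomial time.}\label{tab}
\smallskip
\begin{tabular}{l|lll}
\toprule
 & Matrix & Clusters & Error\\
\midrule
Projection and $k$-means \cite{KK,AS} & arbitrary & $r$ & $O(\sqrt r\,\epsilon)$\\
Theorem~\ref{thm:gen} & arbitrary & $(1+\gamma)r$ & $O(\gamma^{-3/2}\epsilon)$\\
Theorem~\ref{thm:hard} & arbitrary & $r$ & $O(\epsilon)$ is NP-hard\\
\midrule
Sinop \cite{Sin} & orthonormal rows & $r$ & $O(\sqrt\epsilon)$\\
Theorem~\ref{thm:orth} & orthonormal rows & $r$ & $O(\epsilon)$\\
\bottomrule
\end{tabular}
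\end{table}

Besides \cite{Miz}, the proofs draw on the following work.
The constraints of our model are essentially those of the $k$-means relaxation of Peng and Wei \cite{PW}.
Steinhardt, Charikar and Valiant \cite{SCV} used self-representation in the spectral norm for robust mean estimation.
Lemmas~\ref{lem:weights} and~\ref{lem:round} use the barrier method of Batson, Spielman and Srivastava \cite{BSS}, including its extensions to two families of vectors \cite{BDM} and to matrices of higher rank \cite{SHS}.
Lemma~\ref{lem:round} is a weak but constructive relative of the theorem of Marcus, Spielman and Srivastava \cite{MSS}.

Algorithm~\ref{alg:orth} shares its outline with Sinop's algorithm, which also extracts one cluster at a time, corrects it against the input, and resolves overlaps by matching.
The improvement comes from our correction step, which misclassifies only an $O(\eta^2)$ fraction of a cluster.
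The use of cliques as coordinates in Theorem~\ref{thm:hard} comes from Chekuri and Khanna's hardness proof for vector scheduling \cite{CK}.

\section{Clustering of General Matrices}\label{sec:gen}

\subsection{Algorithm}

Mizutani's model minimizes the $L_1$ norm of $A-AX$ under a trace constraint.
We use the following counterpart, whose variable is a symmetric $n\times n$ matrix $X$:
\begin{alignat*}{3}
 &\mathsf{S}(A,r):\quad&&\text{Minimize}\quad&&\|(A-AX)A^\top\|\\
 &&&\text{subject to}\quad&&\tr(X)\le r,\quad X\one=\one,\quad X\succeq0,\quad X(i,j)\ge0\ \text{ for all }i,j\in N.
\end{alignat*}
Every feasible $X$ satisfies $X\preceq I$.
The objective is therefore the largest eigenvalue of $A(I-X)A^\top$, and the model is a semidefinite program.
Let $\theta$ be its optimal value.

The algorithm replaces $A$ by a matrix $B$ of rank at most $2r$ and uses the columns $c_z=Bx_z$ of $BX$ as candidate centers.
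For nonempty $J\subset N$, define
\[
 \varphi(J)=\min_F\Big\|\sum_{i\in N}\sum_{z\in J}F(i,z)\,(b_i-c_z)(b_i-c_z)^\top\Big\|,
\]
where $F$ ranges over the nonnegative $N\times J$ matrices with row sums one.
We call such an $F$ a \emph{fractional assignment}.
Computing an optimal one is again a semidefinite program.

\begin{algorithm}[h]
\caption{Clustering of a general matrix}\label{alg:gen}
Input: $A\in\Real^{d\times n}$ and integers $1\le s\le r$. \quad Output: a partition of $N$.
\begin{enumerate}
\item If $A$ has at most $r$ distinct columns, group equal columns and stop.
Otherwise, compute an optimal solution $X$ of $\mathsf{S}(A,r)$ and divide $A$ by $\sqrt\theta$.
\item Set $B=AE$, where $E$ projects onto the eigenvectors of $X$ with eigenvalue at least $1/2$.
\item Compute the weights of Lemma~\ref{lem:weights}, and let $J$ be their support.
\item Reduce $J$ to a set $J'$ of at most $r+s$ indices by Lemma~\ref{lem:prune}.
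\item Round an optimal fractional assignment for $J'$ by Lemma~\ref{lem:round}.
Group the indices assigned to the same center, and make each unassigned index a singleton.
\end{enumerate}
\end{algorithm}

\subsection{Analysis}

\begin{lem}\label{lem:relax}
We have $\theta\le\epsilon^2$. If $A$ has more than $r$ distinct columns, then $\theta>0$.
\end{lem}
\begin{proof}
For an optimal partition $\TC$, the matrix $\Pi_\TC$ is feasible and has objective value $\|A(I-\Pi_\TC)\|^2=\epsilon^2$.
Suppose that a feasible $X$ has value zero.
Applying \eqref{eq:lap} to the rows of $A$ shows that $a_i=a_j$ whenever $X(i,j)>0$.
Each connected component of the graph of $X$ contributes an eigenvalue one, so there are at most $\tr(X)\le r$ components.
\end{proof}

The analysis of steps 2--5 uses only the following property, which step 1 ensures.

\begin{asm}\label{asm}
$X$ is feasible for $\mathsf{S}(A,r)$, and $A(I-X)A^\top\preceq I$.
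\end{asm}

We impose it for the rest of this section.
Since $I-E\preceq2(I-X)$ and $E(I-X)E\preceq I-X$, we have
\begin{equation}\label{eq:B}
 \|A-B\|\le\sqrt2\qquad\text{and}\qquad B(I-X)B^\top\preceq I .
\end{equation}
The trace constraint gives $\mathrm{rank}(E)\le2r$.
After an isometry, we may thus regard all $b_i$ and $c_z$ as vectors in $\Real^{2r}$.
By \eqref{eq:lap} and \eqref{eq:B}, every $M\in\MC$ satisfies
\begin{equation}\label{eq:energy}
 \sum_{i,j}X(i,j)\,|b_i-b_j|_M^2=2\,\tr\big(MB(I-X)B^\top\big)\le2 .
\end{equation}

The next lemma says that we need one set of centers whose $k$-means cost is small in all the seminorms $|\cdot|_M$ at once.

\begin{lem}\label{lem:minimax}
$\displaystyle\varphi(J)=\max_{M\in\MC}\sum_{i\in N}\min_{z\in J}|b_i-c_z|_M^2$.
\end{lem}
\begin{proof}
We have $\varphi(J)=\min_F\max_{M\in\MC}\sum_{i,z}F(i,z)|b_i-c_z|_M^2$.
The sum is bilinear in $(F,M)$, and both domains are compact and convex.
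Exchange the minimum and the maximum.
\end{proof}

Let $V_z=\sum_iX(i,z)(b_i-c_z)(b_i-c_z)^\top$.
Since $I-X^2\preceq2(I-X)$, we have
\begin{equation}\label{eq:V}
 \sum_{z\in N}V_z=B(I-X^2)B^\top\preceq2I .
\end{equation}

\begin{lem}\label{lem:weights}
In polynomial time, we can find weights $w_z\ge0$, at most $6r$ of them nonzero, such that
\[
 I\preceq4(I-X)+\sum_zw_zx_zx_z^\top\qquad\text{and}\qquad\sum_zw_zV_z\preceq20I .
\]
\end{lem}

The proof is in Appendix A.
The first inequality holds on all of $\Real^n$.
We can therefore apply it to a nonlinear function of the data, namely the distance to the nearest selected center.

\begin{lem}\label{lem:centers}
The support $J$ of these weights satisfies $\varphi(J)\le24$.
\end{lem}
\begin{proof}
The set $J$ is nonempty because $I-X$ is singular.
Fix $M\in\MC$, and let $g(i)=\min_{z\in J}|b_i-c_z|_M$.
Then $|g(i)-g(j)|\le|b_i-b_j|_M$, so \eqref{eq:lap} and \eqref{eq:energy} give $g^\top(I-X)g\le1$.
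Each $x_z$ is a probability vector. For $z\in J$, it follows that
\[
 (x_z^\top g)^2\le\sum_iX(i,z)\,g(i)^2\le\sum_iX(i,z)\,|b_i-c_z|_M^2=\tr(MV_z).
\]
Lemma~\ref{lem:weights} now gives $\|g\|^2\le4+\sum_zw_z\tr(MV_z)\le24$.
Apply Lemma~\ref{lem:minimax}.
\end{proof}

To reduce the number of centers, we use the trace constraint a second time, together with the restricted invertibility theorem of Spielman and Srivastava \cite{SS}.
We need that theorem in the following form.

\begin{quote}
Let $L\ne0$ be a positive semidefinite matrix of size $m$, and let $0<t<1$.
A deterministic polynomial-time algorithm finds an index set $K$ with $|K|\ge\lfloor t^2\tr(L)/\|L\|\rfloor$ and $L(K,K)\succeq(1-t)^2\,(\tr(L)/m)\,I$.
\end{quote}

\begin{lem}\label{lem:prune}
In polynomial time, we can find $J'\subset J$ with $|J'|\le r+s$ and $\varphi(J')\le(92r/s)^2$.
\end{lem}
\begin{proof}
Let $F$ be an optimal fractional assignment for $J$, and discard the indices whose column in $F$ is zero.
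Let $m\le6r$ be the new size of $J$.
If $m\le r+s$, take $J'=J$. Assume from now on that $m>r+s$.

Let $D$ be the diagonal matrix of the column sums of $F$, and set
\[
 Z=F^\top XF,\qquad L=I-D^{-1/2}ZD^{-1/2}.
\]
The matrix $Z$ is nonnegative and positive semidefinite, and $Z\one=D\one$.
Hence $0\preceq L\preceq I$, and $L$ is singular.
The matrix $FD^{-1}F^\top$ is symmetric and nonnegative with row sums one, so it is at most $I$.
Therefore
\[
 \tr(L)=m-\tr(XFD^{-1}F^\top)\ge m-r .
\]
Apply restricted invertibility with $t^2=1-s/(m-r)$.
Since $1-t\ge s/(2(m-r))$, we obtain a set $K$ with
\begin{equation}\label{eq:K}
 |K|\ge m-r-s,\qquad L(K,K)\succeq\frac{s^2}{4(m-r)m}\,I\succeq\frac{s^2}{120r^2}\,I .
\end{equation}
Let $J'=J\setminus K$. It has at most $r+s$ elements, and it is nonempty because $L$ is singular.

Fix $M\in\MC$.
Write $c_y-c_z=(c_y-b_i)+(b_i-b_j)+(b_j-c_z)$, and apply Minkowski's inequality with the weights $F(i,y)X(i,j)F(j,z)$.
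By Lemma~\ref{lem:centers} and \eqref{eq:energy},
\[
 \sum_{y,z}Z(y,z)\,|c_y-c_z|_M^2\le\big(\sqrt{24}+\sqrt2+\sqrt{24}\big)^2\le126 .
\]
For $z\in J$, let $g(z)=\min_{y\in J'}|c_z-c_y|_M$.
The last bound and \eqref{eq:lap} give $g^\top(D-Z)g\le63$.
The vector $D^{1/2}g$ is supported on $K$, so \eqref{eq:K} gives $g^\top Dg\le7560(r/s)^2$.
Finally, $\min_{y\in J'}|b_i-c_y|_M\le|b_i-c_z|_M+g(z)$ for every $z\in J$.
Minkowski's inequality with the weights $F(i,z)$ yields
\[
 \Big(\sum_i\min_{y\in J'}|b_i-c_y|_M^2\Big)^{1/2}\le\sqrt{24}+\sqrt{7560}\;\frac rs\le\frac{92r}{s}.
\]
Lemma~\ref{lem:minimax} completes the proof.
\end{proof}

It remains to make the assignment integral. The following lemma is proved in Appendix B.

\begin{lem}\label{lem:round}
Let $v_1,\ldots,v_n$ be random vectors in $\Real^p$, each given by a finite list of values and probabilities, such that $\sum_i\mathbb{E}[v_iv_i^\top]\preceq I$.
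Let $s$ be a positive integer.
In polynomial time, we can choose a value $\hat v_i$ of $v_i$ for all but at most $s$ indices $i$, so that the chosen values satisfy
\[
 \sum_i\hat v_i\hat v_i^\top\preceq(3+4p/s)\,I .
\]
\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm:gen}]
If the algorithm stops in step 1, the error is zero. Otherwise, Assumption~\ref{asm} holds.
Let $F'$ be an optimal fractional assignment for $J'$, and let $v_i$ equal $\frac{s}{92r}(b_i-c_z)$ with probability $F'(i,z)$.
By Lemma~\ref{lem:prune}, we can apply Lemma~\ref{lem:round} with $p=2r$.
It assigns all but at most $s$ indices to centers, so the output $\SC$ has at most $r+2s$ clusters.

Let the $i$th column of $C$ be the center assigned to $i$, or $b_i$ if $i$ is unassigned.
Then $\|B-C\|^2\le(3+8r/s)(92r/s)^2$. By \eqref{eq:center} and \eqref{eq:B},
\begin{equation}\label{eq:final}
 \error(\SC)\le\sqrt2+92\sqrt{11}\,(r/s)^{3/2}\le310\,(r/s)^{3/2}.
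\end{equation}
Undoing the scaling multiplies this bound by $\sqrt\theta$, which is at most $\epsilon$ by Lemma~\ref{lem:relax}.
\end{proof}

The proof also shows that a feasible $X$ can be rounded without reference to the data.

\begin{cor}\label{cor}
Let $X$ be a positive semidefinite doubly stochastic matrix with $\tr(X)\le r$, and let $1\le s\le r$.
There is a partition $\SC$ with at most $r+2s$ clusters such that
\[
 I-\Pi_\SC\preceq310^2\,(r/s)^3\,(I-X).
\]
\end{cor}
\begin{proof}
For $t>0$, the matrix $A=(I-X+tI)^{-1/2}$ satisfies Assumption~\ref{asm}.
By \eqref{eq:final}, some partition satisfies the claim with $I-X+tI$ in place of $I-X$.
There are finitely many partitions, so one of them works for arbitrarily small $t$.
\end{proof}

\section{Clustering of Matrices with Orthonormal Rows}\label{sec:orth}

\subsection{Algorithm}

Let $A\in\Real^{r\times n}$ satisfy $AA^\top=I$.
The projector $Y=A^\top A$ has trace $r$ and satisfies $A=AY$, so it supplies scores without any optimization.
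By \eqref{eq:proj}, every partition $\SC$ into $r$ clusters has $\error(\SC)=\|Y-\Pi_\SC\|$.

Let $Q$ be an orthogonal projector with columns $q_1,\ldots,q_n$.
For $q_i\ne0$, let $\Omega_i$ be the collection of the clusters $\{u:\|q_u-q_i\|\le t\}$ with $t\ge0$.
Define
\[
 \score(S)=\sum_{u\in S}Q(u,u)=\sum_{u\in S}\|q_u\|^2,
 \qquad
 \diam_i(S)=\max_{u\in S}\frac{\|q_u-q_i\|}{\|q_i\|}.
\]
As in \cite{Miz}, we select the narrowest cluster whose score exceeds a quota.
We measure the diameter relative to $\|q_i\|$ because clusters may differ greatly in size.
The quota in \cite{Miz} is $r/(r+1)$, which would bring a factor depending on $r$ into the bound.
We can use the constant $9/10$, because each round recomputes $Q$ and needs to find only one new cluster.

\begin{algorithm}[h]
\caption{Clustering of a matrix with orthonormal rows}\label{alg:orth}
Input: $A\in\Real^{r\times n}$ with $AA^\top=I$. \quad Output: a partition $\UC$ of $N$ into $r$ clusters.

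\smallskip
Set $Y=A^\top A$ and $\UC=\emptyset$. For $\ell=1,\ldots,r$, carry out the following steps.
\begin{enumerate}
\item Let $Q$ project onto the eigenvectors for the $r-\ell+1$ largest eigenvalues of $Y-\Pi_\UC$.
\item Among the pairs $(i,S)$ with $S\in\Omega_i$ and $\score(S)>9/10$, select one minimizing $\diam_i(S)$.
\item Set $x=\one_S-\Pi_\UC\one_S$ and $S_\ell=\{u:(Yx)(u)>1/2\}$.
\item Replace $\UC$ by disjoint sets $U_1,\ldots,U_\ell$ that minimize
\[
 \rho=\max_{j\le\ell}\frac{\max\{|S_j\setminus U_j|,\ |U_j\setminus S_j|\}}{|S_j|}.
\]
When $\ell=r$, require also that they cover $N$.
\end{enumerate}
If some $S_j$ or $U_j$ is empty, stop and return any partition into $r$ clusters.
\end{algorithm}

Step 2 examines at most $n^2$ pairs.
In step 4, there are $O(n^2)$ possible values of $\rho$, and each can be tested by an integral network flow.
For each $j$, create one node that must receive at least $(1-\rho)|S_j|$ indices from $S_j$, and another that may receive at most $\rho|S_j|$ indices from $N\setminus S_j$.
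Every index is sent to at most one node, and to exactly one when $\ell=r$.

\subsection{Analysis}

Throughout, $\TC$ is a partition into $r$ clusters with $\|Y-\Pi_\TC\|\le\eta\le1/13600$.

\subsubsection{Effect of Step 4}

\begin{lem}\label{lem:disjoint}
Suppose that $|S_j\triangle T_j|\le32\eta^2|T_j|$ for all $j\le\ell$, where $T_1,\ldots,T_\ell$ are distinct clusters of $\TC$.
Then the output of step 4 satisfies
\[
 |U_j\triangle T_j|\le128\eta^2|T_j|\ \text{ for all }j\le\ell,
 \qquad
 \|\Pi_\UC-\Pi_{\{T_1,\ldots,T_\ell\}}\|\le16\eta .
\]
\end{lem}
\begin{proof}
Let $\xi=32\eta^2$, which is less than $1/5$.
The sets $T_1,\ldots,T_\ell$ are admissible in step 4, so the minimum satisfies $\rho\le\xi/(1-\xi)$.
Hence
\[
 |U_j\triangle T_j|\le\big(\xi+2\rho(1+\xi)\big)|T_j|\le4\xi|T_j| .
\]
In particular, $U_j$ is nonempty.
For $f=\sum_j\alpha_j\one_{T_j}$, we have
\[
 \Big\|f-\sum_j\alpha_j\one_{U_j}\Big\|^2
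 \le2\sum_j\alpha_j^2|T_j\setminus U_j|+2\sum_j\alpha_j^2|U_j\setminus T_j|
 \le256\eta^2\|f\|^2 .
\]
The second claim follows from \eqref{eq:proj}.
\end{proof}

\subsubsection{Scores of Anchors}

Consider round $\ell$, and assume that $|S_j\triangle T_j|\le32\eta^2|T_j|$ for all $j<\ell$.
Call the other $k=r-\ell+1$ clusters of $\TC$ \emph{remaining}, and let $\Pi'$ be their projector.
Until Section~\ref{sec:recover}, $\UC$ denotes the family held at the start of this round.

Lemma~\ref{lem:disjoint} gives $\|Y-\Pi_\UC-\Pi'\|\le17\eta$.
By Weyl's inequality, the $k$ largest eigenvalues of $Y-\Pi_\UC$ are within $17\eta$ of one, and the others are within $17\eta$ of zero.
Thus $\|Q-(Y-\Pi_\UC)\|\le17\eta$, and
\begin{equation}\label{eq:Q}
 \|Q-\Pi'\|\le34\eta\le1/400 .
\end{equation}

\begin{lem}\label{lem:anchor}
The pair selected in step 2 satisfies $\diam_i(S)\le1/24$.
\end{lem}
\begin{proof}
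The matrix $Q-\Pi'$ has rank at most $2k$, so $\|Q-\Pi'\|_F^2\le2k/400^2$.
Hence one of the $k$ remaining clusters, say $T$, satisfies
\[
 \sum_{u\in T}\|q_u-y\|^2\le2/400^2,\qquad\text{where }y=\one_T/|T| .
\]
Define its \emph{anchor} by $T^\circ=\{u\in T:\|q_u-y\|\le\|y\|/50\}$.
Since $\|y\|^2=1/|T|$, Markov's inequality gives $|T\setminus T^\circ|\le|T|/32$.
It follows that
\[
 \score(T^\circ)\ge\frac{31}{32}\Big(\frac{49}{50}\Big)^2>\frac9{10}.
\]
Take any $j\in T^\circ$.
The smallest member of $\Omega_j$ containing $T^\circ$ exceeds the quota, and its diameter $\diam_j$ is at most $2/49<1/24$.
The selected pair has diameter no larger than this.
\end{proof}

\subsubsection{Structure of the Selected Cluster}

\begin{lem}\label{lem:select}
Let $(i,S)$ be the pair selected in step 2, and write $\alpha_T=|S\cap T|/|T|$.
One remaining cluster, which we name $T_\ell$, satisfies $\alpha_{T_\ell}\ge0.759$ and $|S|\le2|T_\ell|$.
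Every other remaining cluster $T$ satisfies $\alpha_T\le0.005$.
\end{lem}
\begin{proof}
Let $h=|S|\,\|q_i\|^2$. Lemma~\ref{lem:anchor} gives
\[
 \frac9{10}<\score(S)\le\Big(\frac{25}{24}\Big)^2h,
 \qquad
 \Big(\frac{23}{24}\Big)^2h\le\frac{\|Q\one_S\|^2}{|S|}\le1 .
\]
Hence $\one_S^\top Q\one_S\ge0.9\,(23/25)^2|S|\ge0.7617|S|$. By \eqref{eq:Q},
\begin{equation}\label{eq:mass}
 \sum_{T\text{ remaining}}\alpha_T\,|S\cap T|=\one_S^\top\Pi'\one_S\ge0.759\,|S| .
\end{equation}
So the largest $\alpha_T$ among the remaining clusters is at least $0.759$. Let $T_\ell$ attain it.

The matrix $Q(S,S)$ is the Gram matrix of the vectors $q_u$ with $u\in S$.
Comparing these vectors with the rank-one family in which each equals $q_i$, we see that the second largest eigenvalue of $Q(S,S)$ is at most
\[
 \sum_{u\in S}\|q_u-q_i\|^2\le h/24^2\le1/23^2 .
\]
The nonzero eigenvalues of $\Pi'(S,S)$ are the nonzero $\alpha_T$ of the remaining clusters.
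By Weyl's inequality, all but the largest are at most $1/23^2+1/400\le0.005$.
The left side of \eqref{eq:mass} is therefore at most $|T_\ell|+0.005|S|$, which gives $|S|\le2|T_\ell|$.
\end{proof}

Step 3 works with the original projector $Y$. For this reason, the errors of earlier rounds do not accumulate.

\begin{lem}\label{lem:correct}
We have $|S_\ell\triangle T_\ell|\le32\eta^2|T_\ell|$.
\end{lem}
\begin{proof}
The vector $x=\one_S-\Pi_\UC\one_S$ has entries in $[-1,1]$, is entrywise at most $\one_S$, and satisfies $\|x\|^2\le|S|\le2|T_\ell|$.
We bound its mean on each cluster of $\TC$.
\begin{itemize}
\item For $j<\ell$, the entries of $x$ sum to zero on $U_j$.
So its mean on $T_j$ is at most $|U_j\triangle T_j|/|T_j|\le128\eta^2$.
\item On a remaining cluster $T\ne T_\ell$, its mean is at most $\alpha_T\le0.005$.
\item Lemma~\ref{lem:disjoint} gives $\|\Pi_\UC\one_{T_\ell}\|\le16\eta|T_\ell|^{1/2}$.
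So its mean on $T_\ell$ is
\[
 \alpha_{T_\ell}-\frac{\one_{T_\ell}^\top\Pi_\UC\one_S}{|T_\ell|}\ge0.759-16\sqrt2\,\eta\ge\frac34 .
\]
\end{itemize}
Thus $\Pi_\TC x$ is at least $3/4$ on $T_\ell$ and at most $1/4$ elsewhere.
At every index of $S_\ell\triangle T_\ell$, the vectors $Yx$ and $\Pi_\TC x$ then differ by at least $1/4$.
Consequently,
\[
 |S_\ell\triangle T_\ell|\le16\,\|(Y-\Pi_\TC)x\|^2\le32\eta^2|T_\ell| .\qedhere
\]
\end{proof}

\subsubsection{Approximation Guarantee}\label{sec:recover}

\begin{proof}[Proof of Theorem~\ref{thm:orth}]
By Lemma~\ref{lem:correct} and induction on $\ell$, the hypothesis of Lemma~\ref{lem:disjoint} holds in every round, and no set is empty.
For $\ell=r$, Lemma~\ref{lem:disjoint} gives the bound on $|U_j\triangle T_j|$, as well as
\[
 \error(\UC)=\|Y-\Pi_\UC\|\le\eta+16\eta .
\]
For the last claim, take $\TC$ optimal and $\eta=\epsilon$ if $\epsilon\le1/13600$.
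Otherwise, every partition has error at most $1<13600\,\epsilon$.
\end{proof}

As an application, consider a regular graph whose normalized Laplacian $L$ has eigenvalues $\lambda_1\le\cdots\le\lambda_n$.
Let the rows of $A$ be its first $r$ eigenvectors.
Suppose that a partition $\TC$ into $r$ clusters satisfies $\one_T^\top L\one_T\le\phi|T|$ for all $T\in\TC$.
Every $f$ that is constant on the clusters satisfies
\[
 \lambda_{r+1}\|(I-Y)f\|^2\le f^\top Lf\le2\phi\|f\|^2 ,
\]
so we may take $\eta^2=2\phi/\lambda_{r+1}$.
Once $\phi/\lambda_{r+1}$ is below an absolute constant, Algorithm~\ref{alg:orth} recovers every cluster up to a fraction $256\phi/\lambda_{r+1}$ of its size.
This holds for any number of clusters of any sizes.

\section{Hardness Without Extra Clusters}\label{sec:hard}

We use Zuckerman's theorem \cite{Zuc}: for every $\delta>0$, it is NP-hard to approximate the maximum independent set of a graph on $\nu$ vertices within $\nu^{1-\delta}$.

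\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Suppose that the algorithm exists for an integer $c\ge1$, and let $q=4c^2+1$.
Let $G$ be a graph on $\{1,\ldots,\nu\}$.
By trying all values, we may assume that we know the size $a$ of its largest independent set.

\emph{Construction.}
Let $h$ be a power of four with $\nu^q\le h<4\nu^q$.
Create one coordinate for each $q$-clique of $G$, and one further coordinate with unit vector $e_0$.
For each vertex $v$, let $D_v$ consist of the coordinates of the cliques containing $v$, padded with new private coordinates so that $|D_v|=h$.
Let $d$ be the total number of coordinates.

A Sylvester--Hadamard matrix gives orthonormal vectors $y_{v,1},\ldots,y_{v,h}$ whose entries are $\pm1/\sqrt h$ on $D_v$ and zero elsewhere.
Let $o_v=3cv\,e_0$, and call the points $o_v+y_{v,j}$ the \emph{targets} of $v$.
The columns of $A$ are $h$ copies of each $o_v$ and $4hdc^2$ copies of each target.
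Set $r=\nu h+\nu-a$. This instance has polynomial size.

\emph{The optimum is at most one.}
Take an independent set of size $a$.
Put a center at every target, and at $o_v$ for every $v$ outside the set.
For $v$ in the set, assign one copy of $o_v$ to each target of $v$.
These copies contribute $\sum_jy_{v,j}y_{v,j}^\top$, the coordinate projector onto $D_v$, to $(A-C)(A-C)^\top$.
The sets $D_v$ involved are disjoint, and all other columns of $A-C$ vanish.
By \eqref{eq:center}, $\epsilon\le1$.

\emph{Decoding.}
The algorithm thus returns at most $r$ clusters whose residual matrix has spectral norm at most $c$.
Every row and column of the residual has norm at most $c$, and its squared Frobenius norm is at most $dc^2$.
Hence each target has a cluster mean within distance $1/(2\sqrt h)$. Designate one such mean for each target.
The targets are at least $\sqrt2$ apart, so these $\nu h$ means are distinct.

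At most $\nu-a$ other means exist, and each is within distance $c$ of at most one $o_v$.
So there is a set $W$ of at least $a$ vertices $v$ for which every copy of $o_v$ lies in a cluster with a designated mean.
That mean belongs to a target of $v$, since all other designated means are farther than $c$ from $o_v$.
The residual of such a copy therefore has absolute value at least $1/(2\sqrt h)$ in every coordinate of $D_v$.
Thus each $v\in W$ adds at least $1/4$ to the squared norm of every row in $D_v$.
Since $q/4>c^2$, the set $W$ contains no $q$-clique.

In a graph with no $q$-clique and at least $b^{q-1}$ vertices, where $b$ is a positive integer, we can find $b$ independent vertices by induction on $q$.
The case $q=2$ is immediate.
If some vertex has degree at least $b^{q-2}$, recurse on its neighborhood; otherwise, the greedy algorithm succeeds.
Applying this to $W$ gives an independent set of size $\lfloor a^{1/(q-1)}\rfloor$.
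The approximation ratio is at most $2\nu^{1-1/(q-1)}$, which is below $\nu^{1-1/q}$ for large $\nu$.
Hence $\mathrm{P}=\mathrm{NP}$.
\end{proof}

\section{Concluding Remarks}

We carried the two components of Mizutani's method over to clustering under the spectral norm.
Residual minimization under a trace constraint gave a constant-factor approximation for every matrix, at the price of a small fraction of extra clusters.
Selection of the narrowest cluster above a quota gave one with exactly $r$ clusters for orthonormal rows.

Two quantitative questions remain.
For general matrices and exactly $r$ clusters, the best ratio attainable in polynomial time is unbounded unless $\mathrm{P}=\mathrm{NP}$, and is at most $O(\sqrt r)$. We have not determined its growth.
We also do not know the best exponent of $r/s$ in Corollary~\ref{cor}.
It is at least one: for $n=r+2s+1$ and $t=(2s+1)/(n-1)$, the matrix $X=(1-t)I+t\one\one^\top/n$ has trace $r$ and $\|I-X\|=t$, whereas $\|I-\Pi_\SC\|=1$ whenever $|\SC|<n$.
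We made no attempt to optimize the numerical constants.

\section*{Appendix A \quad Proof of Lemma~\ref{lem:weights}}

The function $H\mapsto\tr(H^{-1})$ is convex on positive definite matrices. Hence
\begin{equation}\label{eq:convex}
 \tr(H^{-1})\ge\tr(H_1^{-1})+\tr\big(H_1^{-2}(H_1-H)\big)\qquad\text{for all }H,H_1\succ0 .
\end{equation}
We also need the barrier estimate of \cite{BSS,SHS}.

\begin{lem}\label{lem:barrier}
Let $H\succ0$, $V\succeq0$ and $b>0$ satisfy $\tr(H^{-2}V)/b+\tr(H^{-1}V)\le1$.
Then $H-V\succ0$ and $\tr((H-V)^{-1})\le\tr(H^{-1})+b$.
\end{lem}
\begin{proof}
We may assume $V\ne0$. Then $\alpha=\tr(H^{-1}V)<1$.
The matrix $K=H^{-1/2}VH^{-1/2}$ satisfies $0\preceq K\preceq\alpha I$.
Hence $H-V\succ0$ and $(I-K)^{-1}\preceq I+K/(1-\alpha)$.
This gives
\[
 \tr((H-V)^{-1})\le\tr(H^{-1})+\frac{\tr(H^{-2}V)}{1-\alpha}\le\tr(H^{-1})+b .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:weights}]
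We maintain positive definite matrices $G$ of size $n$ and $H$ of size $2r$ such that
\[
 \tr(G^{-1}X^2)\le r\qquad\text{and}\qquad\tr(H^{-1})\le r/4 .
\]
These conditions hold initially for $G=I$ and $H=8I$.
In each iteration, set $G_1=G-X^2/(3r)$ and $H_1=H+(2/r)I$.
We will find $z\in N$ and $w>0$ such that $G_1+wx_zx_z^\top$ and $H_1-wV_z$ satisfy the conditions again.

Let $\tau_j\ge0$ be the eigenvalues of $G^{-1}X^2$. Their sum is positive and at most $r$.
Hence $G_1\succ0$, and the eigenvalues of $G_1^{-1}X^2$ are
\[
 \tau_j'=\frac{\tau_j}{1-\tau_j/(3r)}\in\Big[\tau_j,\ \frac32\tau_j\Big].
\]
Let $\Delta=\sum_j(\tau_j'-\tau_j)=\sum_j\tau_j\tau_j'/(3r)>0$, and let $b=(2/r)\tr(H_1^{-2})$. Define
\[
 \ell_z=\frac{x_z^\top G_1^{-1}X^2G_1^{-1}x_z}{\Delta}-x_z^\top G_1^{-1}x_z,
 \qquad
 u_z=\frac{\tr(H_1^{-2}V_z)}{b}+\tr(H_1^{-1}V_z).
\]
From $\sum_zx_zx_z^\top=X^2$ and \eqref{eq:V}, we get
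\[
 \sum_z\ell_z=\frac{\sum_j(\tau_j')^2}{\Delta}-\sum_j\tau_j'\ge3r-\frac{3r}2=\frac{3r}2,
 \qquad
 \sum_zu_z\le r+2\,\tr(H_1^{-1})\le\frac{3r}2 .
\]
Since all $u_z$ are nonnegative, some $z$ has $\ell_z>0$ and $\ell_z\ge u_z$. Take $w=1/\ell_z$.
The Sherman--Morrison formula gives
\[
 \tr\big((G_1+wx_zx_z^\top)^{-1}X^2\big)=\sum_j\tau_j'-\Delta=\tr(G^{-1}X^2).
\]
Since $wu_z\le1$, Lemma~\ref{lem:barrier} and \eqref{eq:convex} give $H_1-wV_z\succ0$ and
\[
 \tr\big((H_1-wV_z)^{-1}\big)\le\tr(H_1^{-1})+b\le\tr(H^{-1}).
\]

Run $6r$ iterations, and let $w_z$ be the total weight given to $z$. At the end,
\[
 G=I-2X^2+\sum_zw_zx_zx_z^\top\succ0,
 \qquad
 H=20I-\sum_zw_zV_z\succ0 .
\]
Adding $I$ to the first inequality and using $2(I-X^2)\preceq4(I-X)$ proves the lemma.
\end{proof}

\section*{Appendix B \quad Proof of Lemma~\ref{lem:round}}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
Let $E_i=\mathbb{E}[v_iv_i^\top]$.
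Call an index \emph{free} until its value is chosen, and \emph{fixed} afterwards.
We maintain a number $u$ such that
\[
 H=uI-\sum_{i\text{ fixed}}\hat v_i\hat v_i^\top-\sum_{i\text{ free}}E_i\succ0
 \qquad\text{and}\qquad\tr(H^{-1})\le s/4 .
\]
Initially all indices are free, and $u=1+4p/s$ works.

Suppose that $k>s$ indices are free.
Increase $u$ by $\delta=2s/k^2$, and let $H_1=H+\delta I$.
Since $\sum_iE_i\preceq I$, we have
\[
 \sum_{i\text{ free}}\Big(\frac{\tr(H_1^{-1}E_i)}{s/4}+\frac{\tr(H_1^{-2}E_i)}{\tr(H_1^{-2})}\Big)\le2 .
\]
Choose a free $i$ whose summand is at most $2/k$.
If $E_i=0$, fix $\hat v_i=0$; both conditions are preserved.
Otherwise, set
\[
 H_2=H_1+E_i,\qquad\alpha=\tr(H_2^{-1}E_i),\qquad\beta=\tr(H_2^{-2}E_i)>0 .
\]
We have $\alpha\le\tr(H_1^{-1}E_i)\le s/(2k)<1/2$, so $\alpha/(1-\alpha)\le s/k$.
Applying \eqref{eq:convex} to $H_1$ and $H_2$ in both orders gives
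\[
 \beta\le\tr(H_1^{-1})-\tr(H_2^{-1})\le\tr(H_1^{-2}E_i)\le\frac2k\,\tr(H_1^{-2}).
\]

Let $b=\beta/(1-\alpha)$.
The random variable $v_i^\top H_2^{-2}v_i/b+v_i^\top H_2^{-1}v_i$ has expectation one.
Fix a value $\hat v_i$ for which it is at most one.
By Lemma~\ref{lem:barrier}, the new matrix $H_2-\hat v_i\hat v_i^\top$ is positive definite, and the trace of its inverse is at most
\[
 \tr(H_2^{-1})+b
 \le\tr(H_1^{-1})+\frac{\alpha\beta}{1-\alpha}
 \le\tr(H_1^{-1})+\delta\,\tr(H_1^{-2})
 \le\tr(H^{-1}).
\]
The last inequality is \eqref{eq:convex}. Both conditions are thus preserved.

Stop when at most $s$ indices are free.
The total increase of $u$ is at most $\sum_{k>s}2s/k^2\le2$, so $H\succ0$ gives the claim.
\end{proof}

\end{document}
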